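# On the Divisiveness of Election Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Endriss has suggested identifying the most divisive of several proposals by splitting the electorate at random, applying a voting rule to both parts, and recording the proposals on which the parts disagree. We ask how divisive this makes the winner of the election. Fix $m\geq 3$ proposals. Suppose that splits are uniformly random and that the rule is defined by finitely many integer linear comparisons, as Borda, Copeland, Kemeny and instant runoff are. Then in every large election with a stable outcome the winners are, up to an exponentially small relative error, at least as divisive as all losers together. For arbitrary anonymous rules, and split probabilities depending only on coalition sizes, the same holds to any fixed accuracy, with exceptions making up an $O(1/n)$ fraction of the anonymous $n$-agent profiles. For positional scoring rules and uniform splits we obtain exact results. Under Plurality, the most divisive proposals are precisely the winners whenever at least three proposals receive a vote. Under every nontrivial scoring rule, they are precisely the winners with high probability in large uniformly random elections, and they are among the winners once enough perfectly uniform noise is added to any given profile.

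## 1 Introduction

A platform for public deliberation may want to tell its users two things about the proposals under discussion: which enjoy the most support, and which divide the population most. The second piece of information is valuable because it is expected to differ from the first. Navarrete et al. (2024), for instance, found their measure of divisiveness to be largely uncorrelated with popularity in data from France and Brazil.

Endriss (2026) formalises the second task through *divisiveness selection functions* (DSFs), and suggests a way of deriving a DSF from any voting rule, or *social choice function* (SCF). One splits the electorate in two at random and lets each part hold its own election. A proposal is divisive to the extent that the parts disagree on whether to elect it. The construction is attractive because it rests on nothing but a voting rule, which we may already have good reasons to trust, and a way of drawing splits.

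Here we ask whether these *SCF-based DSFs* keep the two tasks apart. How divisive is the proposal that wins the election? We find that, in a wide range of circumstances, it is about as divisive as a proposal can be, and that in several of them the DSF simply returns the outcome of the election.

The intuition is that, if one part of the electorate agrees with the whole, then any disagreement between the parts involves the overall winner. But the law of large numbers does not turn this into a proof. In a large election with a clear outcome, all disagreement is rare, and the DSF compares the probabilities of rare events. We need to know what one part does *given* that the other has behaved atypically, and the parts are strongly dependent.

**Related work.** The closest work is that of Endriss (2026). He gives a three-agent profile in which a proposal ranked second by everyone is uniquely most divisive under the Borda-based DSF (his Example 3). He also notes that DSFs based on Pareto-efficient rules select dominated proposals only when they select everything. We show that his example reflects a general law. Colley et al. (2023) and Ouaguenouni et al. (2026) study rank variance and the measure of Navarrete et al., neither of which samples splits independently of the profile.

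Berker et al. (2025) use uniformly random splits to choose between rules, preferring rules with little total disagreement. Our question is how disagreement is distributed over the proposals. Splits in which both parts depart from the overall outcome are central to our analysis. They include the instances of the reinforcement paradox (Young, 1975; McCune and Wilson, 2025), in which both depart from it in the same way. We are not aware of earlier results comparing their probability with that of only one part departing.

As for methods, we use a rational version of the hyperplane rules of Mossel et al. (2013), which correspond to the generalised scoring rules of Xia and Conitzer (2008). We also use standard entropy estimates (Cover and Thomas, 2006) and elementary Fourier analysis (O'Donnell, 2014). The idea behind Theorem 7 is a discrete relative of the fact that almost every point has a unique nearest point in a given closed set (Erdős, 1945).

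**Contribution.** No proposal can account for more than half of the total divisiveness. We prove that a stable unique winner asymptotically attains this bound, unless there is no disagreement at all. This holds at every such profile for rational hyperplane rules with uniform splits (Theorem 4). It holds outside a vanishing fraction of profiles for all anonymous rules with size-based splits (Theorem 7). In this generality the winner need not be *exactly* the most divisive proposal (Proposition 6).

For positional scoring rules with uniform splits, we then show that divisiveness follows the scores exactly in four settings, which include close elections:

- under Plurality, when at least three proposals receive a vote (Theorem 9);
- with high probability under impartial culture (Theorem 10);
- with high probability under the Mallows and Plackett–Luce models, if the first position scores strictly highest (Theorem 10);
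- for proposals with distinct scores in any profile, after adding enough uniform noise (Theorem 11).

**Paper overview.** Section 2 sets up the model. Section 3 deals with stable elections under general rules, and Section 4 with positional scoring rules. Section 5 concludes.

## 2 The Model

In this section we recall the definition of an SCF-based DSF and reduce our question to a comparison of two probabilities.

**Notation and terminology.** Let $X$ be a fixed set of $m\geq 3$ proposals and $X!$ the set of its strict rankings. A profile $R$ assigns a ranking to each member of a set $N$ of $n$ agents. Its *count vector* $v$ lists the number $v_r$ of agents reporting each ranking $r$, and its *composition* is $v/n$. Coalitions $C\subseteq N$ have count vectors and compositions in the same way. We write $|q|$ for the sum of the entries of a count vector $q$, and $\overline C$ for $N\setminus C$. The number of coalitions with count vector $q$ is
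$$B_v(q)=\prod_r\binom{v_r}{q_r},$$
which is $0$ unless $q\leq v$.

A voting rule $F$ maps profiles to nonempty sets of proposals. All our rules are *anonymous*, so we may apply them to nonzero count vectors. We write $F(C)$ for the outcome among the members of a nonempty coalition $C$. We let $w_x(C)=1/|F(C)|$ if $x\in F(C)$, and $w_x(C)=0$ otherwise.

**Divisiveness under a voting rule.** Given a distribution over splits $\{C,\overline C\}$, we name the two sides by tossing a fair coin, so that $C$ and $\overline C$ have the same law. Splits are *size-based* if the probability of a coalition $C$ is a number $\pi_n(|C|)$ depending only on $n$ and $|C|$. They are *uniform* if this number is $2^{-n}$. The following is Definition 5 of Endriss (2026), restricted to such splits.

**Definition 1.** The **divisiveness** of $x$ in $R$ is
$$D(x)=\mathbb E\,\bigl|w_x(C)-w_x(\overline C)\bigr|,$$
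where splits with an empty side contribute $0$. The **SCF-based DSF** returns $\Delta_F(R)=\operatorname{argmax}_{x\in X}D(x)$.

For $S\subseteq X$, let $D(S)=\sum_{x\in S}D(x)$. As the numbers $w_x(C)$ sum to $1$, the triangle inequality gives
$$D(x)\leq D(X\setminus\{x\}).\tag{1}$$
This is the sense in which no proposal can account for more than half of the total.

**Stable outcomes.** From now on $W=F(R)$ denotes the set of winners. Our general results concern elections that are not on a knife edge.

**Definition 2.** For $0<\eta\leq1$, a profile $R$ is **$\eta$-stable** if $F(C)=W$ for every nonempty coalition $C$ whose composition is within $\ell_1$-distance $\eta$ of that of $R$.

Stability alone does not make the winner divisive.

**Example 1.** Let $F$ award $3$, $2$ and $0$ points to the three positions. Let half of the agents report $y\succ x\succ z$ and the other half $z\succ x\succ y$. Then $W=\{x\}$ and the profile is $\frac14$-stable. Choose uniformly among the splits into two *equal* parts. The parts are always mirror images under the exchange of $y$ and $z$. Hence $D(x)=0$, while $D(y)=D(z)>0$. △

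**Upsets.** Call a nonempty coalition $C$, or its count vector, an *upset* if $F(C)\neq W$. Let $P_1$ be the probability that exactly one side of the split is an upset, and $P_2$ the probability that both are. Thus $\Pr[C\text{ is an upset}]=P_2+P_1/2$. In Example 1, upsets only come in pairs. This is the only obstacle we have to overcome.

**Lemma 1.** *We have $D(W)\geq P_1/m$ and $D(X\setminus W)\leq D(W)+2P_2$. Hence $P_2\leq\varepsilon P_1/(2m)$ implies $D(X\setminus W)\leq(1+\varepsilon)D(W)$.*

*Proof.* A split without an upset contributes nothing to $D$. A split with two upsets contributes at most $2$ to $D(X\setminus W)$. Now suppose that $C$ is an upset and $\overline C$ is not. Then $\overline C$ is nonempty and elects $W$, so
$$\sum_{y\notin W}|w_y(C)-w_y(\overline C)|=\sum_{x\in W}\bigl(w_x(\overline C)-w_x(C)\bigr)\leq\sum_{x\in W}|w_x(C)-w_x(\overline C)|.$$
The split therefore contributes at least as much to $D(W)$ as to $D(X\setminus W)$. Some proposal is elected on one side only, so the two lotteries are at $\ell_1$-distance at least $2/m$. The contribution to $D(W)$ is at least half of that. ∎

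**Lemma 2.** *Let $R$ be $\eta$-stable, and let both $q$ and $v-q$ be upsets. Then $d=q-(|q|/n)v$ satisfies $\|d\|_1>\eta n/2$.*

*Proof.* Replacing $q$ by $v-q$ changes the sign of $d$, so assume $|q|\geq n/2$. By stability, $\|d\|_1=|q|\cdot\bigl\|\,q/|q|-v/n\,\bigr\|_1>\eta n/2$. ∎

## 3 Stable Elections

We first show that, for the familiar voting rules, uniform splits rule out the behaviour seen in Example 1. We then show that this behaviour is rare for every anonymous rule and all size-based splits.

**Hyperplane rules.** Call $F$ a *rational hyperplane rule* if there are finitely many linear forms with integer coefficients such that $F(q)$ depends only on their signs ($+$, $0$ or $-$) at $q$. Examples are positional scoring rules with rational scores, Copeland, Maximin, Kemeny, Ranked Pairs, Schulze and instant runoff, with any internal ties resolved in all possible ways or by a fixed order.

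For such a rule, stability is typical. A form $\ell$ can change sign within distance $\eta$ of $v/n$ only if $|\ell(v)|\leq\eta n\|\ell\|_\infty$. If its coefficients are all equal, it never changes sign. Otherwise this inequality holds for an $O(\eta+1/n)$ fraction of the count vectors with $n$ agents.

We need to be able to shrink a coalition without changing its verdict.

**Lemma 3.** *For every rational hyperplane rule $F$ there is a constant $L$ with the following property. For every nonzero count vector $q$ and every $t\in(0,1)$, there is a nonzero count vector $q'\leq q$ with $F(q')=F(q)$ and $\|q'-tq\|_1\leq L$.*

*Proof.* Take the sign pattern of $q$ and relax its strict inequalities to weak ones. Together with nonnegativity of the coordinates, this defines a rational polyhedral cone. By Gordan's Lemma, the integer points of such a cone are the nonnegative integer combinations of finitely many of them, say $g_1,\dots,g_k$. Write $q=\sum_j\lambda_jg_j$ and put $q'=\sum_j\lceil t\lambda_j\rceil g_j\leq q$.

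The same generators occur with positive coefficient in $q$ and in $q'$, and no defining form takes opposite signs on two generators. Hence $q'$ has the sign pattern of $q$. Finally, $\|q'-tq\|_1\leq\sum_j\|g_j\|_1$, and there are only finitely many sign patterns. ∎

**Theorem 4.** *Let $F$ be a rational hyperplane rule, let splits be uniform, and let $0<\eta\leq 1$. There is an $n_0$ such that every $\eta$-stable profile with $n\geq n_0$ agents satisfies*
$$D(X\setminus W)\leq\bigl(1+e^{-\eta^4n/400}\bigr)\,D(W).$$

*Proof.* We show that, whenever both sides of a split are upsets, shrinking one of them yields an exponentially more likely upset. Implied constants depend only on $F$ and $m$.

Let $H(a)=-a\ln a-(1-a)\ln(1-a)$. For real vectors $0\leq q\leq v$, put
$$\Phi(q)=\sum_{r:\,v_r>0}v_rH(q_r/v_r).$$
Then $\Phi(q)=\Phi(v-q)$. The bounds $e^{kH(j/k)}/(k+1)\leq\binom kj\leq e^{kH(j/k)}$ give $\ln B_v(q)=\Phi(q)+O(\log n)$ for integer $q$. Since $|H(a)-H(a')|\leq H(|a-a'|)$, moving $q$ by at most $L$ changes $\Phi(q)$ by $O(\log n)$.

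Set $\epsilon=\eta^2/24$. For $a\in[0,1]$ and $b=1-a$, consider $\psi(t)=H(ta)+H(tb)$, noting that $\psi(1)=2H(a)$. For $1-\epsilon\leq t<1$, let $a'=(1-ta)/(2-t)$ and $b'=(1-tb)/(2-t)$. Then $a'+b'=1$ and $a-a'=(2a-1)/(2-t)$. Differentiation gives
$$-\psi'(t)=a\ln\frac a{a'}+b\ln\frac b{b'}-\ln\frac{2-t}{t}.$$
By Pinsker's inequality, the first two terms sum to at least $2(a-a')^2\geq(2a-1)^2$. Also $\ln\frac{2-t}t\leq\frac{2\epsilon}{1-\epsilon}\leq3\epsilon$. Integrating, we obtain
$$\psi(1-\epsilon)-2H(a)\geq\epsilon\bigl((2a-1)^2-3\epsilon\bigr).\tag{2}$$

Now let $q$ and $v-q$ both be upsets, and let $t=1-\epsilon$. The vector $d$ of Lemma 2 satisfies
$$\|d\|_1\leq\|q-v/2\|_1+\bigl||q|-n/2\bigr|\leq\|2q-v\|_1.$$
By Cauchy–Schwarz and Lemma 2,
$$\sum_{r:\,v_r>0}v_r(2q_r/v_r-1)^2\geq\|2q-v\|_1^2/n\geq\eta^2n/4.$$
Applying (2) with $a=q_r/v_r$ and summing with weights $v_r$ yields
$$\Phi(tq)+\Phi\bigl(t(v-q)\bigr)-2\Phi(q)\geq\epsilon\bigl(\eta^2n/4-3\epsilon n\bigr)=\eta^4n/192.$$
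So one of $q$ and $v-q$, call it $q^*$, satisfies $\Phi(tq^*)\geq\Phi(q)+\eta^4n/384$. Lemma 3 provides an upset $q'$ within distance $L$ of $tq^*$, and therefore
$$B_v(q)\leq n^{O(1)}e^{-\eta^4n/384}B_v(q').$$
As $q'$ is an upset, $2^{-n}B_v(q')\leq P_1+P_2$. Summing over the at most $(n+1)^{m!}$ choices of $q$ gives
$$P_2\leq n^{O(1)}e^{-\eta^4n/384}(P_1+P_2).$$
For large $n$ this implies $P_2\leq e^{-\eta^4n/400}P_1/(2m)$, and Lemma 1 applies. ∎

Suppose there is a unique winner $x$ and $D$ is not identically zero. Together with (1), the theorem says that $x$ accounts for half of all divisiveness, up to an exponentially small error. In particular, $D(x)$ is within that relative error of the maximum, and at most one other proposal can be as divisive as $x$.

**Compromise proposals.** Endriss's axiom of *Weak Position Unanimity* says that a proposal occupying the same position in every ranking is selected only if all proposals are. Theorem 4 shows that this fails badly for rules that favour compromise. Recall that a rule is *neutral* if it commutes with renaming proposals. It is *Condorcet-consistent* if a proposal that beats every other by a strict majority is always the sole winner.

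**Corollary 5.** *Let $m\geq4$ and let splits be uniform. Let $F$ be the Borda rule or any neutral, Condorcet-consistent rational hyperplane rule. In the profile consisting of $k$ copies of each ranking that has $x$ in second place, $D(x)/D(y)\to m-1$ as $k\to\infty$, for every $y\neq x$. Hence $\Delta_F$ violates Weak Position Unanimity.*

*Proof.* A fraction $(m-2)/(m-1)\geq2/3$ of the agents prefer $x$ to any given rival. The average Borda score of $x$ is $m-2>(m-1)/2$, and its rivals are symmetric. So $W=\{x\}$, and the profile is $\eta$-stable for some $\eta$ independent of $k$. A single agent elects her favourite, so $P_1>0$ for large $k$, and $D(x)>0$ by Lemma 1. All rivals are equally divisive. The claim follows from (1) and Theorem 4. ∎

The same reasoning applies to Example 1. With uniform splits and many agents, $x$ is uniquely most divisive there.

**The role of the error term.** We cannot conclude from Theorem 4 that the winner is selected, even for generic compositions.

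**Proposition 6.** *For the Borda rule with three proposals and uniform splits, there is a nonempty open set of compositions on which all sufficiently large profiles have a unique winner that does not belong to $\Delta_F(R)$.*

*Proof.* Use the scores $1,0,-1$, and write $\sigma_x(C)$ for the score of $x$ in $C$. For a small $\delta>0$, give weight $\delta$ to $a\succ b\succ c$, and weight $(1-\delta)/2$ to each of $b\succ a\succ c$ and $c\succ a\succ b$. Let $R$ have a composition at distance less than $\delta/10$ from this one. Then $\sigma_a(N)$, $\sigma_b(N)$ and $\sigma_c(N)$ are within $\delta n/10$ of $\delta n$, $0$ and $-\delta n$, respectively. So $a$ wins.

At most $1.1\delta n$ agents give $a$ a nonzero score. By Hoeffding's inequality, $\Pr[\sigma_a(C)\leq0.4\,\sigma_a(N)]\leq h$, where $h=e^{-\delta n/100}$. Call a split *regular* if $a$ scores more than $0.4\,\sigma_a(N)$ on both sides. Irregular splits have probability at most $2h$.

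Suppose a split is regular and $c\in F(C)$. As the scores sum to zero, $\sigma_b(C)\leq-2\sigma_a(C)$. Thus
$$\sigma_b(\overline C)-\sigma_a(\overline C)\geq\sigma_b(N)-\sigma_a(N)+3\sigma_a(C)>\sigma_b(N)+0.2\,\sigma_a(N)>0.$$
Also $\sigma_b(\overline C)-\sigma_c(\overline C)\geq\sigma_b(N)-\sigma_c(N)>0$. Hence $F(\overline C)=\{b\}$, and the split contributes $1-w_b(C)-w_a(C)=w_c(C)$ to $D(b)-D(a)$. A split in which neither side elects $c$ contributes $0$, and no split contributes less than $-1$. Therefore
$$D(b)-D(a)\geq\Pr\bigl[F(C)=\{c\}\bigr]-4h.$$

Take half of the agents of each type, rounded down, and $\lfloor2\delta n\rfloor$ further agents reporting $c\succ a\succ b$. For large $n$, this coalition elects $c$ alone. Since $\ln2-H(\frac12+u)=O(u^2)$, its count vector has probability at least $e^{-O(\delta^2)n-O(\log n)}$. If $\delta$ is small enough, this exceeds $4h$ for large $n$. ∎

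**Arbitrary rules.** One might hope to escape Theorem 4 by designing a less regular rule or, as in Example 1, by controlling the sizes of the two parts. Our next result shows that this helps only on a vanishing fraction of profiles. It also applies to restricted domains, such as the rankings that are single-peaked on a given axis.

For a set $\mathcal D$ of $M\geq2$ rankings, let $V_n$ be the set of count vectors of $n$-agent profiles using only rankings in $\mathcal D$.

**Theorem 7.** *For every $0<\eta\leq1$ there is a constant $c$, depending only on $m$ and $\eta$, with the following property. For every anonymous rule, all size-based splits, every $\mathcal D$, every $n$ and every $\lambda\geq1$, at most a fraction $c\lambda/n$ of the vectors in $V_n$ are $\eta$-stable and yet satisfy*
$$D(X\setminus W)>(1+e^{-\lambda})\,D(W).$$

*Proof.* Call these vectors *exceptional*. We show that at an exceptional vector two opposite kinds of upset are about equally likely, and that changing the rankings of a few agents destroys this balance. Put
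$$\gamma=\frac{\eta}{4M},\qquad\kappa=\frac{e^{-\lambda}}{2mM^2}.$$
For distinct $r,r'\in\mathcal D$ with $v_r,v_{r'}>\gamma n$, define the *imbalance* of a count vector $q$ as
$$I_v(q)=q_r/v_r-q_{r'}/v_{r'}.$$
Let $S_+(v)$ be the probability that $C$ is an upset with imbalance above $2\gamma$, and $S_-(v)$ the probability that it is an upset with imbalance below $-2\gamma$. Let $P(v)$ be the probability that $C$ is an upset.

*Step 1: Finding a balanced pair.* Let $v$ be exceptional. By Lemma 1, $P_2>e^{-\lambda}P_1/(2m)$. Hence $P_2>0$ and $P_2\geq M^2\kappa P(v)$.

Suppose $q$ and $v-q$ are upsets. The vector $d$ of Lemma 2 sums to zero, so $d_r>\gamma n$ and $d_{r'}<-\gamma n$ for some $r,r'$. Each coordinate of $d$ is bounded in absolute value by that of $v$, so $v_r,v_{r'}>\gamma n$. Moreover,
$$I_v(q)=d_r/v_r-d_{r'}/v_{r'}>2\gamma,\qquad I_v(v-q)=-I_v(q)<-2\gamma.$$
As $C$ and $\overline C$ have the same law, the double upsets associated with a given pair $(r,r')$ have probability at most $\min\{S_+(v),S_-(v)\}$. So for some pair,
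$$\min\{S_+(v),S_-(v)\}\geq\kappa P(v)>0.\tag{3}$$
It suffices to fix $W$, $r$ and $r'$ and to count the vectors with $F(v)=W$ and $v_r,v_{r'}>\gamma n$ that satisfy (3).

*Step 2: Freezing the upsets.* Fix all coordinates other than $v_r$ and $v_{r'}$. This leaves a line in $V_n$. Cut the part of it on which $v_r,v_{r'}>\gamma n$ into at most $2/\gamma^2+1$ intervals, on each of which $v_r$ varies by at most $\gamma^2n/2$. Fix one interval.

Let $Q_+$ be the set of nonzero count vectors $q$ with $F(q)\neq W$ such that $q\leq u$ and $I_u(q)>2\gamma$ for *some* $u$ in the interval. Define $Q_-$ likewise, with $I_u(q)<-2\gamma$. For $v$ in the interval, put
$$Z_\pm(v)=\sum_{q\in Q_\pm}\pi_n(|q|)\,B_v(q).$$
If $F(v)=W$, then $S_\pm(v)\leq Z_\pm(v)\leq P(v)$. So at each vector we are counting, both sums are positive and
$$\kappa\leq Z_+(v)/Z_-(v)\leq1/\kappa.\tag{4}$$

*Step 3: Changing one agent.* Let $v$ and $v'$ lie in the interval, with $v'$ obtained by changing one agent's ranking from $r'$ to $r$. Put $\alpha=q_r/v'_r$ and $\beta=q_{r'}/v_{r'}$. Then
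$$B_{v'}(q)\,(1-\alpha)=B_v(q)\,(1-\beta),\tag{5}$$
because both sides count the coalitions with count vector $q$ that omit the agent in question.

If $q\leq u$ and $u$ is in the interval, then
$$\Bigl|\alpha-\frac{q_r}{u_r}\Bigr|=\frac{q_r}{u_r}\cdot\frac{|u_r-v'_r|}{v'_r}\leq\frac\gamma2,$$
and likewise $|\beta-q_{r'}/u_{r'}|\leq\gamma/2$. So $\alpha-\beta>\gamma$ on $Q_+$, and $\alpha-\beta<-\gamma$ on $Q_-$.

If $q\in Q_+$ and $B_v(q)>0$, then $\alpha<1$, and (5) gives $B_{v'}(q)\geq(1+\gamma)B_v(q)$. If $q\in Q_-$ and $B_{v'}(q)>0$, then $\beta<1$, and (5) gives $B_{v'}(q)\leq B_v(q)$. Hence
$$Z_+(v')\geq(1+\gamma)Z_+(v),\qquad Z_-(v')\leq Z_-(v).$$

*Step 4: Counting.* If two vectors in the interval satisfy (4) and are $j$ steps apart, then $(1+\gamma)^j\leq\kappa^{-2}$. So each interval contains $O(\lambda)$ of them, with a constant depending only on $m$ and $\eta$. There are at most $2^mM^2$ choices of $(W,r,r')$ and at most $(n+1)^{M-2}$ lines for each. Finally, $|V_n|\geq(n+1)^{M-1}/(M-1)!$, which gives the bound. ∎

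For fixed $\lambda$, the order $1/n$ is best possible in this generality. The profile of Example 1 is exceptional, and it is one of $n+1$ count vectors on its two-ranking domain.

## 4 Positional Scoring Rules

The results so far are approximate and say nothing about close elections. For positional scoring rules we can address both limitations. Throughout this section, splits are uniform and $F$ is given by real scores $s_1\geq\dots\geq s_m$ that are not all equal.

**Dominance.** Suppose $s_1>s_2$. We say that $x$ *dominates* $y$ in $R$ if some of the agents can be arranged in disjoint pairs such that:

1. the scores awarded by the two members of a pair are obtained from each other by exchanging $x$ and $y$;
2. every unpaired agent awards $x$ at least as many points as $y$; and
3. some unpaired agent $i_0$ ranks $x$ first.

Proposals other than $x$ and $y$ will be called *third* proposals.

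**Lemma 8.** *Let $s_1>s_2$ and let $x$ dominate $y$. Then $D(x)\geq D(y)$. The inequality is strict if $x\notin F(R)$. It is also strict if $x\in F(N\setminus\{j\})$ for some unpaired agent $j$ who ranks a third proposal first.*

*Proof.* The total score of $x$ exceeds that of $y$, so $y$ is never elected on both sides of a split. A split with nonempty sides $A$ and $B$ therefore contributes
$$g(A)=|w_x(A)-w_x(B)|-w_y(A)-w_y(B)$$
to $D(x)-D(y)$. Let $\tau$ exchange the two members of every pair and fix all other agents. Let $e(A)$ be the lead of $x$ over $y$ among the paired agents in $A$. Then $e(B)=e(\tau A)=-e(A)$, and third proposals have the same scores in $A$ and $\tau A$.

*Splits with $e\neq0$.* We claim that $e(A)>0$ implies
$$w_y(A)=0\quad\text{and}\quad w_x(A)\geq w_x(\tau A)+w_y(\tau A).\tag{6}$$
Indeed, the scores of $(x,y)$ are $(a+t,\,b+t')$ in $A$ and $(b+t,\,a+t')$ in $\tau A$, where $a>b$ come from the paired agents and $t\geq t'$ from the unpaired ones. So $y$ loses in $A$. If $x$ is elected in $\tau A$, it is the sole winner in $A$. If $y$ but not $x$ is elected in $\tau A$, then $x$ is elected in $A$, with no more co-winners than $y$ had. This proves (6).

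When $e(A)>0$, we may apply (6) to both $A$ and $\tau B$. We obtain
$$g(A)+g(\tau A)\geq\bigl[w_x(A)-w_x(\tau A)-w_y(\tau A)\bigr]+\bigl[w_x(\tau B)-w_x(B)-w_y(B)\bigr]\geq0.$$
So these splits make a nonnegative total contribution.

*Splits with $e=0$.* Here $x$ scores at least as much as $y$ on both sides. Name the sides so that $i_0\in B$, whence $w_y(B)=0$. If $g(A)<0$, then $y$ is elected in $A$, and so is $x$. Thus $w_x(A)=w_y(A)\leq\frac12$ and $g(A)\geq-\frac12$. Moreover, $w_x(B)$ is neither $0$ nor $1$, so $x$ ties for first place in $B$ with a third proposal $z$. In particular, $B\neq\{i_0\}$.

Move $i_0$ from $B$ to $A$. Then $x$ is the sole winner of $A\cup\{i_0\}$, while $z$ beats both $x$ and $y$ in $B\setminus\{i_0\}$. The new split has $e=0$ and $g=1$. The old split is recovered by moving $i_0$ back, so this assignment is injective. Hence the splits with $e=0$ also make a nonnegative total contribution, and a positive one if any of them has $g>0$.

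Under the two conditions for strictness, such a split is given by $\{i_0\}$ and $\{j\}$, respectively. In the first case, note that $N\setminus\{i_0\}$ elects neither $x$ nor $y$. ∎

**Plurality.** For the scores $(1,0,\dots,0)$, any two proposals with different totals are comparable by dominance. This determines the DSF in electorates of every size.

**Theorem 9.** *Let $F$ be the Plurality rule and let splits be uniform. If at least three proposals are ranked first by some agent, then $D(x)>D(y)$ exactly when $x$ has more votes than $y$. In particular, $\Delta_F(R)=F(R)$.*

*Proof.* Proposals with equally many votes are equally divisive, by symmetry. If $x$ has more votes than $y$, pair each agent voting for $y$ with one voting for $x$. This shows that $x$ dominates $y$. If $x$ is not a winner, the first condition for strictness in Lemma 8 holds. If it is, choose an agent $j$ voting for a third proposal. She is unpaired, and $x$ is still elected without her. ∎

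The hypothesis cannot be dropped. If only one proposal receives votes, the DSF returns $X$. If exactly two do, it returns both.

**Random profiles.** Under *impartial culture*, agents draw their rankings independently and uniformly, and elections are typically close. At the other extreme, call a distribution on $X!$ *consensual* if there is a reference ranking with the following property. Whenever a ranking orders two proposals as the reference does, exchanging them strictly lowers its probability. This is a strict form of the complete-consensus property of Critchlow et al. (1991).

The Mallows model with dispersion in $(0,1)$ is consensual, since such an exchange increases the number of inversions. So is the Plackett–Luce model with distinct weights, since the exchange increases some of the denominators in its product formula and leaves the rest unchanged.

We normalise the scores by a positive affine transformation, so that the score vector $\sigma^r\in\mathbb R^X$ of each ranking $r$ sums to zero and
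$$\frac1{m!}\sum_r\sigma^r(\sigma^r)^{\mathsf T}=\Pi,$$
where $\Pi$ is the orthogonal projection onto the sum-zero hyperplane. This is possible because, by symmetry, the left-hand side is a positive multiple of $\Pi$.

**Theorem 10.** *Let $F$ be a positional scoring rule, let splits be uniform, and let $n$ agents draw their rankings independently from a fixed distribution. Suppose that either (i) the distribution is consensual and $s_1>s_2$, or (ii) the distribution is uniform. With probability tending to $1$ as $n\to\infty$, divisiveness and score induce the same strict ranking of the proposals. In particular, $\Delta_F(R)=F(R)$ with probability tending to $1$.*

*Proof.* (i) Let $x$ precede $y$ in the reference ranking. With probability tending to $1$, each ranking with $x$ above $y$ is reported by $\Omega(n)$ more agents than the ranking obtained by exchanging the two. Pair the agents accordingly. Every ranking with $x$ above $y$ then occurs among the unpaired agents, so $x$ dominates $y$ and leads it by $\Omega(n)$ points. If $x$ is not first in the reference ranking, it is not a winner. If it is first, it remains the winner when any one agent is removed. In both cases, Lemma 8 gives $D(x)>D(y)$.

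(ii) Let $Z_n=n^{-1/2}\sum_rv_r\sigma^r$. Apply the central limit theorem and Skorokhod's representation theorem to the centred and scaled count vectors. We may then assume that, almost surely, the compositions converge to the uniform one and $Z_n$ converges to a vector $z$ with distinct coordinates. Fix such a sequence of profiles.

Encode a split by independent uniform signs $\xi_i$. The score vectors of its two sides are positive multiples of $Z_n\pm G_n$, where $G_n=n^{-1/2}\sum_i\xi_i\sigma^{R_i}$ converges in law to $\mathcal N(0,\Pi)$. Ties have probability zero in the limit. Hence $D(x)$ converges to
$$\varphi_x=\Pr[x\text{ maximises exactly one of }z+G\text{ and }z-G].$$
We may take the coordinates of $G$ to be independent standard normals, since adding a constant vector does not affect maximisers.

It remains to show that $z_x>z_y$ implies $\varphi_x>\varphi_y$. For $u\in\{x,y\}$, let $E_u$ be the event that a third proposal maximises $z+G$ and $u$ maximises $z-G$. By the symmetry $G\mapsto-G$,
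$$\varphi_x-\varphi_y=2\bigl(\Pr[E_x]-\Pr[E_y]\bigr).$$
On $E_y$ we have $G_x>G_y$. Exchange these two coordinates. In $z-G$, the new entry of $x$ exceeds the old entry of $y$, and the entry of $y$ decreases, so $x$ becomes the maximiser. In $z+G$, the new entries of $x$ and $y$ are both below the old entry of $x$, so the maximiser is unchanged. This measure-preserving map therefore sends $E_y$ into $E_x\cap\{G_x<G_y\}$.

The remaining part of $E_x$ has positive probability. It contains every $G$ with $0<G_x-G_y<z_x-z_y$ whose other coordinates are sufficiently large. ∎

**Uniform noise.** Let $R\oplus kU$ be the profile obtained from $R$ by adding $k$ copies of every ranking. Endriss's axiom of *Uniform Reinforcement* requires that this leave the selection unchanged. We find that it turns the DSF into a refinement of the voting rule.

**Theorem 11.** *Let $F$ be a positional scoring rule, let splits be uniform, and let $R$ be any profile. For all sufficiently large $k$, a proposal with a strictly higher score in $R$ is strictly more divisive in $R\oplus kU$. In particular, $\Delta_F(R\oplus kU)\subseteq F(R)$, and $\Delta_F$ violates Uniform Reinforcement.*

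*Proof.* Let $\sigma(R)=\sum_rv_r\sigma^r$, which is also the score vector of $R\oplus kU$. Put $h=\max_rv_r$ and $K=k+h$. We prove that, for some $\beta>0$ independent of $x$, divisiveness in $R\oplus kU$ satisfies
$$D(x)=\frac2m+\frac{2\beta\,\sigma_x(R)}{\sqrt K}+o(K^{-1/2}).\tag{7}$$
Set $w_x(\emptyset)=1/m$. Up to an exponentially small error,
$$D(x)=2\,\mathbb E\,w_x(C)-2\,\mathbb E\min\{w_x(C),w_x(\overline C)\}.$$

*The second term is $O(1/K)$.* If $x$ is elected on both sides, its lead in $C$ over any $y$ lies between $0$ and $\sigma_x(R)-\sigma_y(R)$. So the score vector of $C$ lies in a bounded set independent of $k$. As $m\geq3$, two rankings have linearly independent score vectors. Given the counts of all other rankings in $C$, only $O(1)$ pairs of counts for these two are possible. By the binomial bound on point probabilities, each pair has probability $O(1/K)$.

*The first term.* The profile $R\oplus kU$ arises from $KU$ by deleting a set $J$ that contains $h-v_r$ agents with each ranking $r$. Give the agents of $KU$ independent uniform signs $\xi_i$. Let $f=w_x(\{i:\xi_i=1\})$ and $\hat f(S)=\mathbb E\bigl[f\prod_{i\in S}\xi_i\bigr]$. Conditioning on $\xi_i=-1$ for all $i\in J$ gives
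$$\mathbb E\,w_x(C)=\mathbb E\Bigl[f\prod_{i\in J}(1-\xi_i)\Bigr]=\sum_{S\subseteq J}(-1)^{|S|}\hat f(S).$$
By symmetry, $\hat f(\emptyset)=1/m$. Let $S\subseteq J$ have at least two members. For large $K$, permuting agents with equal rankings produces at least $\binom K2$ sets with the same coefficient. Parseval's identity, $\sum_S\hat f(S)^2=\mathbb Ef^2\leq1$, then gives $\hat f(S)=O(1/K)$.

Let $G^K_r$ be $K^{-1/2}$ times the sum of the signs of the agents with ranking $r$. For such an agent $i$ we have $\sqrt K\,\hat f(\{i\})=\mathbb E[fG^K_r]$. The score vector of $\{i:\xi_i=1\}$ is a positive multiple of $\sum_rG^K_r\sigma^r$. By the central limit theorem and boundedness of second moments,
$$\sqrt K\,\hat f(\{i\})\to\mathbb E[\mathbf 1_EG_r].$$
Here the $G_r$ are independent standard normals, and $E$ is the event that $x$ maximises $Y=\sum_rG_r\sigma^r$.

By our normalisation, $\mathbb E[G_r\mid Y]=\langle\sigma^r,Y\rangle/m!$. The vector $\mathbb E[\mathbf 1_EY]$ sums to zero, has a positive $x$-coordinate, and has all other coordinates equal. So the limit is $\beta\sigma^r_x$ for some $\beta>0$, which by symmetry does not depend on $x$. Finally,
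$$\sum_r(h-v_r)\sigma^r_x=-\sigma_x(R).$$
Thus $\mathbb E\,w_x(C)=1/m+\beta\sigma_x(R)/\sqrt K+o(K^{-1/2})$, and (7) follows.

For the last claim, take a unanimous profile $R$. All coalitions agree, so $\Delta_F(R)=X$, whereas $F(R)\neq X$. ∎

## 5 Conclusion

We have seen that disagreement between randomly drawn parts of an electorate tends to be disagreement about the winner. In large stable elections, the winners carry asymptotically at least half of it. This holds without exception for rational hyperplane rules with uniform splits, and outside a vanishing fraction of profiles for all anonymous rules with size-based splits. For scoring rules with uniform splits, the DSF reproduces the election outcome in several standard settings. A platform using such a DSF would, in these circumstances, report as most divisive a proposal it already reports as most popular, or else one with virtually the same divisiveness.

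Our results keep the number of proposals fixed, and we have made no attempt to optimise constants. They also leave two routes open. Splits may be chosen in the light of the profile, as they are by Navarrete et al. (2024). Alternatively, the voting rule may be replaced by a probabilistic SCF whose lottery responds to small changes in composition, so that there is no stable outcome to upset. It would be interesting to know which such constructions separate divisiveness from popularity.
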